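# Iterated Weak Dominance and Subgame Perfection in Well-Founded Games without Relevant Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study extensive games with perfect information in which all plays are finite, there are no relevant ties, and no player has an infinite increasing sequence of payoffs. We prove that every such game is solved by the transfinite elimination that keeps at each step the pointwise limits of the weakly undominated strategies. The resulting play is the subgame perfect one, and it does not depend on the order in which the moves are examined. If the payoffs are integers or the depth is finite, removing all weakly dominated strategies at each step gives the same play. In general it does not: in a two-player game of this class it yields a single outcome that both players rank below the subgame perfect one. Dominance is by pure strategies.

## 1 Introduction

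In finite extensive games with perfect information and without relevant ties, two different ways of reasoning lead to the same play. One is backward induction. The other is the iterated elimination of weakly dominated strategies (IEWDS), which incorporates forward induction: a player who declined a safe payoff is expected to aim at a higher one. The elimination may remove the equilibrium strategies. Nevertheless, in whatever order it is carried out, it ends with the equilibrium play [9, 12, 13]. Battigalli [3], see also Reny [15], showed that Pearce's extensive-form rationalizability [14] yields this play as well.

Apt and Simon [1] investigated *well-founded* games, whose trees may be infinite but have no infinite paths. They showed that such a game has a unique subgame perfect equilibrium if it has no relevant ties and the payoffs of each player are reverse well-ordered. We call these games *regular*. They also asked for classes of well-founded games that are solved by IEWDS in an order independent way.

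The closest earlier result is due to the same authors [2, Theorem 11]. It states that *one* elimination order, which imitates backward induction, solves every well-founded game whose subgame perfect equilibria exist and are payoff equivalent in each subgame. That class is larger than ours, but the order is built from the equilibrium analysis and involves no forward induction.

Our aim is to determine what happens in regular games when the elimination receives no such guidance. We prove the following.

- Every regular game is solved, with the subgame perfect play, by keeping at each step the closure of the set of undominated strategies. The number of steps is at most the rank of the game tree. This bound is attained at every countable rank.
- The resulting play is the same if at each step this elimination is confined to an arbitrary set of moves.
- If a regular game has integer payoffs or finite depth, then removing all dominated strategies at each step solves it with the same play.
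- There is a two-player regular game in which removing all dominated strategies at each step yields a different, Pareto inferior, outcome. Extensive-form rationalizability yields that outcome too.

The main difficulty arises at limit stages, where a player may lose all his strategies in a subgame. Moreover, forward induction links the choices a player makes in disjoint subgames, so these cannot be analyzed separately. We show that for each move finitely many alternative strategies account for all eliminations, over all transfinite stages. This limits the linking enough to construct surviving strategies.

Taking the closure of the undominated strategies is the idea behind the limit admissibility of Simon and Stinchcombe [18], which we iterate here. Our local notion of dominance is a pure strategy version of the conditional dominance of Shimoji and Watson [17], whose order independence in finite games was proved by Chen and Micali [6]. For infinite games, order independence has been studied mainly for strict dominance and for abstract procedures, see [8, 11]. Berwanger [4] treats iterated weak dominance in games with infinite plays and two payoff values. Khan, Pedersen and Stinchcombe [10] perform it in finite approximations of the game.

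In the next section we define the elimination procedures. Section 3 shows that the procedures based on closure never leave a player without strategies, and Section 4 identifies their outcome. The counterexample is given in Section 5.

## 2 Preliminaries on weak dominance

We follow the notation of [1]. An ***extensive game*** $G=(T,\mathit{turn},p_1,\dots,p_n)$ is given by a rooted tree $T$ with the set of leaves $Z$, a function $\mathit{turn}$ that assigns each non-leaf node to a player, and payoff functions $p_i:Z\to\mathbb R$. We identify a tree with its set of nodes. The subtree and the subgame rooted at $v$ are denoted by $T^v$ and $G^v$.

A ***strategy*** of player $i$ selects a child of each of his nodes. His sets of strategies in $G$ and $G^v$ are $S_i$ and $S_i^v$, and $s^v$ is the restriction of $s$ to $T^v$. The index $-i$ refers to the opponents of $i$.

We call $G$ ***regular*** if

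- $T$ has no infinite paths,
- $G$ is ***without relevant ties***: for each node $v$ of player $i$ the function $p_i$ is injective on the leaves of $T^v$,
- no set $p_i(Z)$ contains an infinite increasing sequence.

*From now on all games are regular.* A joint strategy $s$ leads to a leaf $\mathit{leaf}(s)$, and we write $p_i(s)$ for $p_i(\mathit{leaf}(s))$. The ordinal $\mathit{rank}(T^v)$ is the least one that exceeds $\mathit{rank}(T^c)$ for all children $c$ of $v$.

By [1, Section 3] each $G^v$ has exactly one subgame perfect equilibrium. We denote its leaf by $z(v)$, and by $z^*$ when $v$ is the root. For a non-leaf node $v$, the leaf $z(v)$ is the best one for player $\mathit{turn}(v)$ among the leaves $z(c)$, where $c$ is a child of $v$.

A ***restriction*** is a tuple $R=(R_1,\dots,R_n)$ with $R_i\subseteq S_i$. A strategy $s\in R_i$ is ***weakly dominated*** in $R$ if for some $r\in R_i$ we have $p_i(r,t)\ge p_i(s,t)$ for all $t\in R_{-i}$, with at least one inequality strict. An ***IEWDS*** is a sequence of restrictions $R^\alpha$ indexed by ordinals. It starts with all strategies, removes at each step some weakly dominated ones, and takes intersections at limit stages. It ***solves*** $G$ with the leaf $z$ at stage $\alpha$ if all sets $R_i^\alpha$ are non-empty and all joint strategies in $R^\alpha$ lead to $z$.

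Strategy sets carry the product of the discrete topologies. So $s$ is in the closure of a set $X$ if on each finite set of nodes some member of $X$ agrees with $s$. Two eliminations are of special interest.

- In the ***maximal elimination*** $R_i^{\alpha+1}$ is the set of strategies in $R_i^\alpha$ that are not weakly dominated in $R^\alpha$.
- In the ***iterated limit admissibility*** $R_i^{\alpha+1}$ is the closure of this set.

For finite games they coincide. Unlike for finite games, order independence cannot hold for all IEWDS, even when the payoffs are integers and the depth is finite.

**Example 1.** Two players have the same payoff function. Player 1 either stops, with the payoff $-1$, or continues. Then player 2 either stops, with the payoff $0$, or continues. Next, player 1 selects an integer $m\ge1$ and player 2 an integer $l\ge m$, with the payoff $m-l^2-l-1$. This game is regular and its subgame perfect payoff is $0$.

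Let $t_l$ be the strategy of player 2 that continues and answers each $m$ by $\max(l,m)$. All his continuing strategies are weakly dominated by stopping. Remove first those different from $t_1,t_2,\dots$. Then, for $m=1,2,\dots$, remove $t_m$ and subsequently the strategy 'continue and select $m$', which at that point is weakly dominated by 'continue and select $m+1$'. At stage $\omega$ the game is solved with the payoff $-1$. □

We therefore consider orders that treat one move, or a set of moves, at a time. To define them we localize weak dominance.

A strategy $s\in S_i^w$ ***allows*** a node $x$ of $T^w$ if it makes all the moves of player $i$ on the path from $w$ to $x$. A tuple of strategies allows $x$ if each of its members does. For a restriction $R$ let
$$R_j[v]:=\{s^v\mid s\in R_j\text{ allows }v\},\qquad R_{-i}[v]:=\prod_{j\ne i}R_j[v].$$
A node $v$ is ***live*** if all sets $R_j[v]$ are non-empty. In that case $T^v$ contains a live leaf.

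For $r,s\in S_i^v$ we say that $r$ ***covers*** $s$ in $R$ if $p_i(r,t)\ge p_i(s,t)$ for all $t\in R_{-i}[v]$.

Suppose that $v$ belongs to player $i$ and $c$ is a child of $v$. A ***rival*** of $c$ is a strategy $r\in S_i^v$ with $r(v)\ne c$. It ***beats*** in $R$ a strategy $s\in S_i^v$ with $s(v)=c$ if $R_{-i}[v]\ne\emptyset$ and $p_i(r,t)>p_i(s,t)$ for all $t\in R_{-i}[v]$. A strategy $s\in S_i^w$ is ***beaten at*** $v$ if it allows $v$ and some rival beats $s^v$.

**Lemma 2.** *Fix a restriction $R$ and a player $i$.*

*(i) A strategy $s\in S_i$ is beaten at some node iff some $r\in S_i$ is at least as good as $s$ against all members of $R_{-i}$ and better against one of them.*

*(ii) Each $r\in S_i^v$ is covered by a strategy that is beaten at no node.*

**Proof.** (i) If $s$ is beaten at $v$, replace $s^v$ by the rival. Conversely, let $r$ be as stated and better than $s$ against $t$. The two plays against $t$ separate at a node $v$ of player $i$. Against any member of $R_{-i}[v]$ the strategies $r^v$ and $s^v$ lead to different leaves of $T^v$, so to different payoffs. Hence $r^v$ beats $s^v$.

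(ii) We use induction on $\mathit{rank}(T^v)$. If $v$ does not belong to $i$, apply the induction hypothesis to each child. Otherwise, as long as possible, replace $r$ by a strategy that beats it. This process stops, since the payoff against a fixed member of $R_{-i}[v]$ increases. Then apply the induction hypothesis to the selected child. The result covers a strategy that is not beaten at $v$, so it is not beaten at $v$ either. □

For $v,c,r$ as above let
$$H_R(c,r):=\{z\in Z\cap T^c\mid \text{some }t\in R_{-i}[v]\text{ allows }z\text{ and }p_i(z)>p_i(r,t)\}.$$
These are the leaves that can justify selecting $c$ instead of following $r$. If $R_{-i}[v]\neq\emptyset$, then $r$ beats a strategy that selects $c$ iff this strategy allows no leaf of $H_R(c,r)$.

Given $H\subseteq Z\cap T^c$, let $\overline H$ consist of $H$ and of the nodes of the opponents of $i$ that have infinitely many children whose subtrees meet $H$. Note that $\overline H\subseteq T^c$ and that $\overline H$ grows with $H$.

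**Lemma 3.** *The set of strategies in $S_i^v$ that allow a node of $\overline H$ is the closure of the set of those that allow a leaf of $H$.*

**Proof.** Suppose $s$ allows $x\in\overline H\setminus H$, and let $F$ be a finite set of nodes. The subtree of some child of $x$ meets $H$ and avoids $F$. We can change $s$ in this subtree so that it allows a leaf of $H$.

Suppose now that $s$ allows no node of $\overline H$. The nodes allowed by $s$ whose subtrees meet $H$ form a finitely branching tree, or the empty set. By König's lemma this set is finite. No strategy that agrees with $s$ on it allows a leaf of $H$. □

We identify a move with the node to which it leads. A ***schedule*** is a sequence $(E_\beta)_{\beta<\delta}$ of sets of non-root nodes. It is ***full*** if each $E_\beta$ consists of all of them. A schedule determines two sequences of restrictions $(R^\alpha)_{\alpha\le\delta}$, its ***plain run*** and its ***closed run***, defined by the following recursion. We write $H^\beta$ for $H_{R^\beta}$.

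- Suppose $c\in E_\beta$, the parent $v$ of $c$ belongs to $i$, and $R^\beta_{-i}[v]\ne\emptyset$. Then for each rival $r$ of $c$ the triple $(\beta,c,r)$ is a ***test*** of player $i$, made at stage $\beta$ and located at $v$.
- The ***target*** of this test is $H^\beta(c,r)$ in the plain run and $\overline{H^\beta(c,r)}$ in the closed run.
- A strategy of player $i$ ***passes*** the test if it does not allow $c$ or it allows a node of the target.
- $R_i^\alpha$ consists of the strategies that pass all tests of player $i$ made before stage $\alpha$.

So the plain run removes the strategies that are beaten when making a scheduled move. By Lemma 3 the closed run removes such a strategy only if finitely many of its choices suffice for some rival to beat it.

Let $K_i^\alpha(w)$ be the set of strategies in $S_i^w$ that pass all tests of player $i$ made before stage $\alpha$ and located in $T^w$. Then $R_i^\alpha[w]\subseteq K_i^\alpha(w)$, with equality at the root. The sets $R_i^\alpha$, $K_i^\alpha(w)$ and $H^\alpha(c,r)$ shrink as $\alpha$ grows.

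**Lemma 4.** *Consider a stage $\alpha$ of a run such that $K_i^\alpha(x)\ne\emptyset$ for all nodes $x$. Then each $r\in S_i^v$ is covered in $R^\alpha$ by a member of $K_i^\alpha(v)$ that is beaten in $R^\alpha$ at no node.*

**Proof.** Take the strategy provided by Lemma 2(ii). On each maximal subtree $T^x$ of $T^v$ with $R^\alpha_{-i}[x]=\emptyset$ replace it by a member of $K_i^\alpha(x)$. For $u$ outside these subtrees, no play from $u$ against $R^\alpha_{-i}[u]$ enters them. So the new strategy still covers $r$ and is beaten nowhere.

It passes the tests located in these subtrees. If it allows any other node of player $i$ and selects $c$ there, then for each rival $r'$ it allows a leaf of $H^\alpha(c,r')$. This leaf lies in $H^\beta(c,r')$ for all $\beta<\alpha$. □

If $\alpha<\delta$, the strategy in Lemma 4 belongs to $K_i^{\alpha+1}(v)$. So at the finite stages of any run all sets $K_i^\alpha(v)$ are non-empty. Further, at each stage at which they are all non-empty, Lemmas 2(i) and 4 give
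$$s\in R_i^\alpha\text{ is weakly dominated in }R^\alpha\quad\text{iff}\quad s\text{ is beaten in }R^\alpha\text{ at some node.}\tag{1}$$
In particular, the full plain run agrees with the maximal elimination at all finite stages.

## 3 Existence of surviving strategies

The next lemma is the basis of this section. We use Dickson's lemma [7] in the following standard form: every subset $X$ of a finite product of well-ordered sets has a finite subset $X_0$ such that each element of $X$ is componentwise at least some element of $X_0$.

**Lemma 5.** *Fix a run. Each non-root node $c$ has a finite set $B(c)$ of rivals such that for every stage $\alpha$ and every rival $r$ of $c$ there is $b\in B(c)$ with $H^\alpha(c,b)\subseteq H^\alpha(c,r)$.*

**Proof.** We use induction on the distance of $c$ from the root. Let $v$ be the parent of $c$ and $i=\mathit{turn}(v)$.

Let $J$ be the set of pairs $(c',b)$, where $c'$ lies on the path from the root to $v$, the parent of $c'$ belongs to an opponent of $i$, and $b\in B(c')$. By the induction hypothesis $J$ is well defined and finite.

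Take $t\in S_{-i}$ that allows $v$ and a set of nodes $X$. Let $\tau^\alpha(t,X)$ be the set of $(c',b)\in J$ such that, for each test $(\beta,c',b)$ with $\beta<\alpha$, the strategy in $t$ of the tested player allows a node of the target that lies in $X$. This set shrinks as $\alpha$ grows. For a fixed pair $(c',b)$ the targets decrease with $\beta$, so
$$\tau^\alpha(t,X\cup Y)=\tau^\alpha(t,X)\cup\tau^\alpha(t,Y).\tag{2}$$

By the induction hypothesis, a strategy that passes the tests $(\beta,c',b)$ with $b\in B(c')$ passes all tests $(\beta,c',r)$. Hence:

> (3) $t\in R^\alpha_{-i}$ iff $\tau^\alpha(t,T)=J$ and the members of $t$ pass all their tests made before $\alpha$ that are not located at a proper ancestor of $v$.

The set $\tau^\alpha(t,T^c)$ depends only on $t^c$, and we denote it by $\tau_c^\alpha(t^c)$. For $A\subseteq J$ let
$$\mathit{In}^\alpha(c,A):=\{q\in K^\alpha_{-i}(c)\mid A\subseteq\tau_c^\alpha(q)\}.$$
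Let $\mathit{Out}^\alpha(c,A)$ consist of those $t\in S_{-i}$ that

- allow $v$ and satisfy $J\setminus A\subseteq\tau^\alpha(t,T\setminus T^c)$,
- pass all tests made before $\alpha$ that are located neither in $T^c$ nor at a proper ancestor of $v$.

Both sets shrink as $\alpha$ grows, and membership in $\mathit{Out}^\alpha(c,A)$ does not depend on $t^c$. By (2) and (3), a tuple $t$ that allows $v$ is in $R^\alpha_{-i}$ iff for some $A$ we have $t\in\mathit{Out}^\alpha(c,A)$ and $t^c\in\mathit{In}^\alpha(c,A)$.

For a rival $r$ put
$$U^\alpha(r,A):=\{y\in p_i(Z)\mid y>p_i(r,t^v)\text{ for some }t\in\mathit{Out}^\alpha(c,A)\}.$$
Since $p_i(r,t^v)$ does not depend on $t^c$, we get
$$H^\alpha(c,r)=\bigcup_{A\subseteq J}\{z\in Z\cap T^c\mid\text{some }q\in\mathit{In}^\alpha(c,A)\text{ allows }z\text{ and }p_i(z)\in U^\alpha(r,A)\}.\tag{4}$$

The sets $U^\alpha(r,A)$ are initial segments of the well-ordered set $(p_i(Z),>)$, so they are well-ordered by inclusion. Apply Dickson's lemma to the set of all tuples $\big(\alpha,(U^\alpha(r,A))_{A\subseteq J}\big)$, where $\alpha$ is a stage and $r$ a rival. We obtain finitely many pairs $(\alpha_k,b_k)$ such that for each $(\alpha,r)$ some $k$ satisfies $\alpha_k\le\alpha$ and $U^{\alpha_k}(b_k,A)\subseteq U^\alpha(r,A)$ for all $A$.

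For this $k$ we also have $U^\alpha(b_k,A)\subseteq U^{\alpha_k}(b_k,A)$. So (4) gives $H^\alpha(c,b_k)\subseteq H^\alpha(c,r)$, and we let $B(c)$ consist of the strategies $b_k$. □

**Corollary 6.** *If all payoffs are integers, then the plain and the closed run of each schedule consist of the same restrictions.*

**Proof.** It suffices to show that if $r$ beats $s$ at stage $\alpha$ of the closed run, where $s(v)=c$, then $H:=H^\alpha(c,r)$ is finite. Indeed, then $\overline H=H$.

Take $A\subseteq J$ and $q\in\mathit{In}^\alpha(c,A)$. The strategy $s$ allows $\mathit{leaf}(s^c,q)$, so this leaf is not in $H$. By (4) its payoff is not in $U^\alpha(r,A)$. So $U^\alpha(r,A)$ is a set of integers bounded from below, and by regularity it is finite. As $p_i$ is injective on the leaves of $T^c$, the claim follows from (4). □

Next we show that the infinite chain of dominations in Example 1 cannot arise in a run.

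**Lemma 7.** *Fix a run and a node $v$ of player $i$. There is no infinite sequence $r_1,r_2,\dots$ in $S_i^v$ such that each $r_{k+1}$ beats $r_k$ at some stage $\beta_k$.*

**Proof.** Suppose otherwise. Replacing $\beta_k$ by $\max(\beta_1,\dots,\beta_k)$, we may assume that the stages do not decrease. For each $l$ choose $t_l\in R^{\beta_l}_{-i}$ that allows $v$. We use the notation of the proof of Lemma 5.

Fix a non-principal ultrafilter on the positive integers. For each child $c$ of $v$ let $A_c\subseteq J$ be the value that $\tau_c^{\beta_l}(t_l^c)$ takes for almost all $l$ in the sense of this ultrafilter. The sets $P_k(c):=\mathit{In}^{\beta_k}(c,A_c)$ decrease with $k$. They are non-empty, since $t_l^c\in P_k(c)$ for almost all $l$.

*Claim.* If $c\ne c'$ are children of $v$, $q\in P_k(c)$ and $q'\in P_k(c')$, then some member of $R^{\beta_k}_{-i}[v]$ extends both $q$ and $q'$.

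To see this, choose $l\ge k$ at which both values $A_c$ and $A_{c'}$ are taken. Let $X:=T\setminus(T^c\cup T^{c'})$. By (2) and (3),
$$J=A_c\cup A_{c'}\cup\tau^{\beta_l}(t_l,X).$$
Obtain $t$ from $t_l$ by substituting $q$ on $T^c$ and $q'$ on $T^{c'}$. Then $\tau^{\beta_k}(t,T)=J$, so $t\in R^{\beta_k}_{-i}$ by (3). This proves the Claim.

Now let $c_k:=r_k(v)$ and choose $q_k\in P_k(c_k)$. We have $c_{k+1}\ne c_k$ and $q_{k+1}\in P_k(c_{k+1})$. Since $r_{k+1}$ beats $r_k$ at stage $\beta_k$, the Claim yields
$$p_i(r_k^{c_k},q_k)<p_i(r_{k+1}^{c_{k+1}},q_{k+1})$$
for all $k$. This contradicts regularity. □

**Theorem 8.** *In a closed run of a regular game all sets $K_i^\alpha(v)$ are non-empty.*

**Proof.** It suffices to consider the last stage $\delta$. Fix $i$. For $r,r'\in S_i^v$ write $r'\succeq r$ if $r'$ covers $r$ at some stage $\beta$ with $R^\beta_{-i}[v]\ne\emptyset$. This relation is reflexive and transitive. We prove by induction on $\mathit{rank}(T^v)$ that for each $r\in S_i^v$ the closure of $\{r'\mid r'\succeq r\}$ meets $K_i^\delta(v)$. For a leaf this is clear.

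*Case 1.* The node $v$ belongs to an opponent of $i$.

For each child $c$ take $s_c\in K_i^\delta(c)$ provided by the induction hypothesis for $r^c$. Together they form a strategy $s\in K_i^\delta(v)$.

A finite set of nodes $F$ meets only finitely many subtrees $T^c$. For each of these choose $r_c\succeq r^c$ that agrees with $s_c$ on $F$. Let $r'$ follow $r_c$ on these subtrees and $r$ elsewhere. Then $r'$ agrees with $s$ on $F$. Moreover $r'\succeq r$, as witnessed by the latest of the finitely many stages involved.

*Case 2.* The node $v$ belongs to $i$.

By Lemma 7 and transitivity we may assume that $r$ is not beaten at $v$ at any stage. Then the same holds for each $r'\succeq r$. Indeed, suppose that $r'$ covers $r$ at stage $\beta$ and is beaten at $v$ at stage $\beta'$. We have $r'(v)=r(v)$, since otherwise $r'$ would beat $r$. So the rival that beats $r'$ also beats $r$ at stage $\max(\beta,\beta')$, a contradiction.

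Let $c:=r(v)$. Obtain $s$ from $r$ by substituting on $T^c$ the strategy provided by the induction hypothesis for $r^c$. Then $s$ lies in the closure of $\{r'\mid r'\succeq r\}$. For each test $(\beta,c,r'')$, all members of the latter set allow a leaf of $H^\beta(c,r'')$. By Lemma 3 the strategy $s$ passes this test. Hence $s\in K_i^\delta(v)$. □

So (1) holds at all stages of a closed run, and every closed run is an IEWDS. The following lemma, proved in the Appendix, identifies the full one.

**Lemma 9.** *The full closed run is the iterated limit admissibility.*

## 4 Order independence

We first bound the number of steps needed to reduce a subgame to a single play.

**Lemma 10.** *Suppose that in a run $E_\beta\supseteq T^w\setminus\{w\}$ whenever $\alpha\le\beta<\alpha+\mathit{rank}(T^w)$. Then at stage $\alpha+\mathit{rank}(T^w)$ at most one leaf of $T^w$ is live.*

**Proof.** We use induction on the rank. Suppose that two leaves $y,y'$ are live at this stage. Let $v$ be their last common ancestor, $i=\mathit{turn}(v)$, and let $c,c'$ be the children of $v$ leading to them. We may assume that $p_i(y)<p_i(y')$.

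Put $\beta:=\alpha+\max(\mathit{rank}(T^c),\mathit{rank}(T^{c'}))$. By the induction hypothesis $y$ and $y'$ are the only live leaves of $T^c$ and $T^{c'}$ at stage $\beta$. Take $r\in R_i^\beta[v]$ with $r(v)=c'$. It leads to $y'$ against all of $R^\beta_{-i}[v]$, so $y\notin H:=H^\beta(c,r)$.

Let $s\in R_i^\beta$ allow $c$. A node of $T^c$ that is allowed by $s$ and whose subtree meets $H$ is live, so it lies on the path to $y$. Hence $s$ allows no node of $\overline H$ and fails the test $(\beta,c,r)$. So $y$ is not live at stage $\beta+1\le\alpha+\mathit{rank}(T^w)$, a contradiction. □

Call a run ***proper*** if it is closed, or if both its length and $\mathit{rank}(T)$ are finite. In a proper run all sets $K_i^\alpha(v)$ are non-empty, so Lemma 4 applies at every stage.

Because of forward induction, the leaf that remains in a subgame $G^w$ need not be $z(w)$. We now isolate a condition under which it is. The argument concentrates on the subgames that follow a unilateral deviation from a path, as does Catonini's comparison of elimination procedures in finite games [5].

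Let $z$ be a leaf of $T^w$. We say that $w$ is ***free for $z$ up to*** $\alpha$ if for all $\beta\le\alpha$ and all players $j$ the set $R_j^\beta[w]$ contains each $s\in K_j^\beta(w)$ such that
$$\forall\gamma<\beta\ \ \exists t\in R^\gamma_{-j}[w]\quad p_j(s,t)\ge p_j(z).$$
Informally, the tests located outside $T^w$ spare each strategy that could so far hope for a leaf as good as $z$. The root is free for every leaf.

Let $\pi$ be the path from $w$ to $z$. A ***side node*** is a node outside $\pi$ whose parent lies on $\pi$. The player who moves at this parent is its ***deviator***. We say that $z$ is ***supported*** in $G^w$ at stage $\gamma$ if for each side node $c$ with the deviator $i$ there is $q_c\in K^\gamma_{-i}(c)$ such that $p_i(r,q_c)<p_i(z)$ for all $r\in S_i^c$. Then $z$ is supported at all earlier stages as well.

Call $s\in S_j^w$ ***$\gamma$-standard*** if it allows $z$ and $s^c\in K_j^\gamma(c)$ for all side nodes $c$. If $z$ is supported at stage $\gamma$ of a proper run, the tuples $q_c$ extend to a joint strategy $t(\gamma)$ of $G^w$ with $\gamma$-standard members. From no node of $\pi$ can a player gain by deviating from $t(\gamma)$.

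**Lemma 11.** *Suppose that in a proper run $w$ is free for $z$ up to $\alpha$ and $z$ is supported in $G^w$ at all stages before $\alpha$. Let $\beta\le\alpha$.*

*(i) For all $j$, each $\beta$-standard strategy of player $j$ is in $R_j^\beta[w]$. In particular, $z$ is live at stage $\beta$.*

*(ii) If $c$ is a side node with the deviator $i$, then $R_j^\beta[c]=K_j^\beta(c)$ for all $j\ne i$.*

*(iii) Such a node $c$ is free up to $\alpha$ for each leaf $y$ of $T^c$ with $p_i(y)>p_i(z)$.*

**Proof.** (i) We use induction on $\beta$. For $\gamma<\beta$ the members of $t(\gamma)$ lie in the sets $R_j^\gamma[w]$ by the induction hypothesis. They witness that $z\in H^\gamma(c',r)$ for each node $c'\ne w$ of $\pi$ and each rival $r$ of $c'$.

So a $\beta$-standard strategy $s$ of player $j$ passes the tests made before $\beta$ and located on $\pi$. Hence $s\in K_j^\beta(w)$. It yields $z$ against $t(\gamma)_{-j}$ for all $\gamma<\beta$, so by freeness $s\in R_j^\beta[w]$.

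(ii) Each member of $K_j^\beta(c)$ extends to a $\beta$-standard strategy, and for $j\ne i$ this strategy allows $c$.

(iii) By (ii) only player $i$ needs to be considered. Let $r\in K_i^\beta(c)$ be such that for each $\gamma<\beta$ some $q(\gamma)\in R^\gamma_{-i}[c]$ satisfies $p_i(r,q(\gamma))\ge p_i(y)$. Modify a $\beta$-standard strategy of player $i$ so that it selects $c$ and then follows $r$. Call the result $s$.

Fix $\gamma<\beta$ and obtain $t$ from $t(\gamma)_{-i}$ by substituting $q(\gamma)$ on $T^c$. Its members are $\gamma$-standard, so $t\in R^\gamma_{-i}[w]$. The leaf $z':=\mathit{leaf}(s,t)$ satisfies $p_i(z')>p_i(z)$.

Let $c'$ be a move of player $i$ on the path from $w$ to $c$. Against $t$, a rival $r'$ of $c'$ does not enter $T^c$, so it yields at most $p_i(z)$. Hence $z'\in H^\gamma(c',r')$.

As $\gamma$ was arbitrary, $s\in K_i^\beta(w)$. By freeness $s\in R_i^\beta[w]$, and so $r\in R_i^\beta[c]$. □

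**Lemma 12.** *The following holds for each node $w$, each proper run and each of its stages $\alpha$.*

*(a) If $w$ is free for $z(w)$ up to $\alpha$, then $z(w)$ is supported in $G^w$ and live at stage $\alpha$.*

*(b) If $w$ is free for $z$ up to $\alpha$ and $z$ is the only live leaf of $T^w$ at stage $\alpha$, then $z=z(w)$.*

**Proof.** We prove both statements, for all proper runs at once, by induction on $\mathit{rank}(T^w)$.

(a) Put $z:=z(w)$. By Lemma 11(i) it suffices to show that $z$ is supported at all stages up to $\alpha$. Suppose that this first fails at stage $\beta$, for a side node $c$ with the deviator $i$. Then Lemma 11 applies up to $\beta$.

Cut the schedule at $\beta$ and append $\mathit{rank}(T^c)$ copies of the set $T^c\setminus\{c\}$. From now on we consider the resulting run of the same kind. It is proper. Let $\alpha'$ be its last stage. All new tests are located in $T^c$, so
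$$R_j^\gamma[c]=R_j^\beta[c]\cap K_j^\gamma(c)\qquad\text{for all }j\text{ and }\beta\le\gamma\le\alpha'.$$
Consequently the conclusions (ii) and (iii) of Lemma 11 for the node $c$ remain valid up to $\alpha'$.

Take $q\in K^{\alpha'}_{-i}(c)=R^{\alpha'}_{-i}[c]$. Since $q\in K^\beta_{-i}(c)$, the choice of $c$ gives a strategy $r$ with $p_i(r,q)\ge p_i(z)$. The inequality is strict, as there are no relevant ties. By Lemma 4 we may assume that $r\in K_i^{\alpha'}(c)$.

Let $y:=\mathit{leaf}(r,q)$. The node $c$ is free for $y$ up to $\alpha'$, so $r\in R_i^{\alpha'}[c]$ and $y$ is live at stage $\alpha'$. By Lemma 10 it is the only live leaf of $T^c$. Statement (b) for $c$ now gives $y=z(c)$, so $p_i(z(c))>p_i(z)$. This is impossible, because $z$ is the subgame perfect leaf at the parent of $c$.

(b) Take a joint strategy $t$ with $t_j\in R_j^\alpha[w]$ for all $j$. It leads to $z$. Suppose that some player $i$ can obtain more than $p_i(z)$ against $t_{-i}$. By Lemma 4 he can do so using a member of $K_i^\alpha(w)$. By freeness this strategy is in $R_i^\alpha[w]$, which gives a second live leaf.

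So $t$ is a Nash equilibrium of $G^w$. As there are no relevant ties, its restrictions to the side nodes show that $z$ is supported at stage $\alpha$.

Suppose that $z\ne z(w)$. Let $u$ be the last node of $\pi$ with $z(u)\ne z$, and let $i=\mathit{turn}(u)$. Then $z(u)=z(c)$ for a side node $c$ that is a child of $u$, and $p_i(z(c))>p_i(z)$. By Lemma 11(iii) the node $c$ is free for $z(c)$ up to $\alpha$. By statement (a) for $c$, the leaf $z(c)$ is live at stage $\alpha$, a contradiction. □

We can now prove the main result. Call a run ***complete*** if one more step, with all moves scheduled, would remove no strategy.

**Theorem 13.** *Let $G$ be a regular game. Consider a run of an arbitrary schedule such that*

- *the run is closed, or*
- *the run is plain and all payoffs are integers, or*
- *the run is plain and both its length and the depth of $G$ are finite.*

*This run is an IEWDS, and each of its stages contains a Nash equilibrium of $G$ that leads to the subgame perfect leaf $z^*$. If the run is complete, it solves $G$ with the leaf $z^*$.*

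**Proof.** By Corollary 6 we may assume that the run is proper. By (1) it is an IEWDS. The root is free for $z^*$, so by Lemma 12(a) this leaf is supported at every stage $\alpha$. By Lemma 11(i) the Nash equilibrium $t(\alpha)$ lies in $R^\alpha$.

If the run is complete, appending $\mathit{rank}(T)$ steps with all moves scheduled leaves the last restriction unchanged. By Lemma 10 the leaf $z^*$ is then its only live leaf. □

**Corollary 14.** *Let $G$ be a regular game.*

*(i) The iterated limit admissibility solves $G$ with the leaf $z^*$ at stage $\mathit{rank}(T)$.*

*(ii) If $G$ has integer payoffs or finite depth, then so does the maximal elimination.*

**Proof.** Apply Theorem 13 and Lemma 10 to the full schedule of length $\mathit{rank}(T)$. Its closed run is the iterated limit admissibility by Lemma 9. Under the assumptions of (ii), its plain run is the maximal elimination by (1) and Corollary 6. □

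**Example 15.** The bound in (i) is attained for each countable ordinal $\alpha$ by a transfinite variant of the centipede game [16].

The root has the label $\alpha$. A non-leaf node with a label $\beta>0$ has one child with the label $\gamma$ for each $\gamma<\beta$, which is a leaf iff $\gamma=0$. It also has an *exit*, a leaf with the label $\beta$. The tree has rank $\alpha$.

Two players alternate. A player *owns* his exits and the leaves with the label $0$ at which he would be next to move. He prefers the leaves he owns to all others, and among them those with smaller labels. The tree is countable, so these preferences can be realized by injective, reverse well-ordered real payoffs.

By induction, stage $\gamma\le\alpha$ consists of the strategies that never move, at a node they allow, to a label smaller than $\gamma$. Indeed, at that stage:

- A move to a non-exit child with the label $\gamma$ results in a leaf of the opponent. The test against the exit has an empty target.
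- An exit is a best response to an opponent who exits next.
- A move to a non-exit child with a larger label is a best response to an opponent who moves from this child to the label $\gamma$ and exits at the other children.

So for $\gamma<\alpha$ the root has at least two live children. □

## 5 The maximal elimination

We now show that the closure in Corollary 14(i) cannot be dropped.

**Theorem 16.** *There is a two-player regular game with injective, bounded, rational payoffs that the maximal elimination solves at stage $\omega$ with a leaf that both players rank below $z^*$.*

**Proof.** *The game.* At the root player 1 selects a leaf $e$ or a node $u$. At $u$ player 2 selects a leaf $o$ or a node $v$. At $v$ player 1 selects the *left* or the *right side*. On each side player 2 selects an odd number $N\ge3$, which leads to a *gadget* of size $N$.

A gadget begins with a choice of player 1 between the actions $a$ and $b$. In a left gadget $a$ leads to a *chain* and $b$ to a leaf. In a right gadget $b$ leads to a chain and $a$ to a leaf.

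The chain has the nodes $d_0,\dots,d_{N-1}$, where $d_l$ belongs to player 2 for even $l$ and to player 1 for odd $l$. The children of $d_l$ are a leaf $f_l$ and $d_{l+1}$, where $d_N$ stands for a leaf $f_N$. The leaves $f_l$ with $l\ge1$ are called *deep*. The remaining two leaves of the gadget, one of which is $f_0$, are its *$a$-leaf* and *$b$-leaf*, according to the action that precedes them.

The players rank the leaves in the following tiers, from the best to the worst.

| Player 1 | Player 2 |
|---|---|
| $o$ | deep leaves $f_l$ with even $l$ |
| $e$ | $o$ |
| deep leaves of left gadgets | $a$-leaves |
| $a$- and $b$-leaves of right gadgets | $b$-leaves |
| $a$- and $b$-leaves of left gadgets | deep leaves $f_l$ with odd $l$ |
| deep leaves of right gadgets | $e$ |

Within a tier, the leaves of smaller gadgets rank higher. Within a gadget,

- player 1 prefers the $b$-leaf to the $a$-leaf, and ranks $f_N,f_{N-2},\dots,f_1$ in this order above the other deep leaves,
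- player 2 ranks $f_{N-1},f_{N-3},\dots,f_2$ in this order.

The remaining ties are broken arbitrarily. Each tier is a singleton or a decreasing sequence, so the rankings are realized by bounded rational payoffs and the game is regular.

The player who moves at $d_l$ prefers $f_l$ to $f_{l+1}$. So the subgame perfect leaf of each gadget is its $b$-leaf, and $z^*=o$. Both players prefer $o$ to $e$.

*The finite stages.* By (1), at each finite step the maximal elimination removes exactly the strategies that are beaten at some node.

The *index* of a strategy in a chain is the least $l$ such that it selects $f_l$ at $d_l$. If there is none, the index is $N$ for player 1 and $N+1$ for player 2. Put $\ell_k:=\max(N+1-k,1)$, where $N$ is the size of the gadget in question. We define two decreasing sequences of sets.

- $D_1^k$ consists of the strategies of player 1 that select $u$ and, on the side they select, play $b$ in all gadgets of size less than $k$, play $a$ in infinitely many gadgets, and have index at most $\ell_k$ in each chain they enter.
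- $D_2^k$ consists of the strategies of player 2 that select $v$ and select on both sides gadgets of size at least $k$, in which their indices are at most $\ell_k$ and not both $0$.

We prove by induction on $k$ that at stage $k$:

(I) Each remaining strategy has index at most $\ell_k$ in each chain it allows. Each remaining strategy of player 1 plays $b$ in each gadget of size less than $k$ that it allows.

(II) The members of $D_1^k$ and $D_2^k$ remain, and so do all strategies that select $e$ or $o$.

For $k=0$ this is clear. Assume it for $k$.

For (I), let $l:=N+1-k\ge2$ and consider a strategy with index $l$ in a chain it allows. By (I) the remaining strategies of the opponent that allow $d_{l-2}$ have index $l-1$, and by (II) there are some. So the strategy is beaten at $d_{l-2}$ by selecting $f_{l-2}$.

If $N=k$, then some remaining strategies of player 2 select the gadget and all of them have index $0$ in it. So there $a$ is beaten by $b$.

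For (II), take a strategy listed for $k+1$ and a node of its player allowed by it and by a remaining strategy of the opponent. It suffices to show that from this node on it is a best response to some remaining strategy that allows the node.

- *Chains of gadgets with $N>k$.* Index $l\le\ell_{k+1}$ is a best response to index $l+1\le\ell_k$.
- *Gadgets with $N\le k$.* Only members of $D_1^{k+1}$ are concerned, and they play $b$. By (I) player 2 has index $0$ there. So $b$ is a best response, and player 2 does not allow $d_1$.
- *The root.* Selecting $e$ is a best response to each member of $D_2^k$. Selecting $u$ is a best response to selecting $o$.
- *The node $v$ and the roots of gadgets with $N>k$.* Let $s\in D_1^{k+1}$ and let $g$ be such a gadget on the side of $s$. If $s$ plays $b$ in $g$, it is a best response there to index $0$. Suppose it plays $a$. Take $t\in D_2^k$ that selects $g$ and has index $0$ on the other side. Let its index in $g$ exceed that of $s$ by one if $g$ is a left gadget, and equal $2$ if $g$ is a right gadget. By the table, $s$ is a best response to $t$ from $v$ on. Since $s$ plays $a$ in some such gadget, this also covers $v$.
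- *The node $u$ and the two sides.* Selecting $o$ is a best response to a member of $D_1^k$ with all indices $1$. Let $t\in D_2^{k+1}$ select on one side a gadget $g$, with index $l$.
  - If $l\ge2$, then from $u$ on $t$ is a best response to a member of $D_1^k$ that selects this side, enters the chain of $g$ with index $l+1$, and has index $1$ elsewhere. This case occurs on at least one side, which covers $u$.
  - If $l=0$, then on this side $t$ is a best response to a member of $D_1^k$ that has all indices $1$ and plays $a$ exactly in the gadgets at least as large as $g$.

*The limit stage.* Let $s$ be a strategy of player 1 that selects $u$. If it plays $a$ in some gadget on its side, then by (I) it is removed at a finite stage. The strategy 'left, always $b$' is beaten at $v$ at stage $0$ by 'right, always $a$'.

It remains to consider the strategies of the form 'right, always $b$'. A strategy of player 2 that selects $v$ and has index $0$ in both selected gadgets is beaten at $u$ at stage $0$. So at stage $1$ each $t\in R_2^1[v]$ has a positive index on some side.

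- If its left index is positive, then 'left, always $a$' yields a deep leaf of a left gadget. For player 1 this is better than all leaves on the right.
- Otherwise 'right, always $b$' yields a deep leaf of a right gadget. For player 1 this is worse than all leaves on the left.

So 'right, always $b$' is beaten at $v$ at stage $1$.

Consequently at stage $\omega$ player 1 has exactly the strategies that select $e$, while player 2 retains those that select $o$. The game is solved with the leaf $e$. □

The last elimination in this proof depends on $b$ being played in infinitely many gadgets, so no finite part of the strategy justifies it. This is the kind of step that a closed run omits.

Consider now extensive-form rationalizability [3, 14] in its form as a reduction procedure. For two players, a strategy is retained at a given step if the following holds at each node of its player that is allowed by it and by some remaining strategy of the opponent: in that subgame it is a best response to some discrete probability distribution over the remaining strategies that allow the node.

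**Corollary 17.** *In the game of Theorem 16 some joint strategies survive all finite steps of this procedure. They all lead to $e$, which is not the subgame perfect leaf.*

**Proof.** The above proof used only two properties of the elimination. It removes the strategies beaten at some node, and it retains those that at each relevant node are best responses to a single remaining strategy. This procedure has both. □

So Battigalli's theorem does not extend to regular games.

## 6 Conclusions

We answered the question of [1] about weak dominance for the well-founded games without relevant ties and with reverse well-ordered payoffs. These games are solved by the iterated limit admissibility, and every complete closed run yields the subgame perfect play. The maximal elimination yields this play for integer payoffs and for finite depth, but not in general. Order independence for arbitrary eliminations fails even under both of these additional assumptions.

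We do not know exactly for which order types of the payoff sets the maximal elimination always yields the subgame perfect play. Further, our positive results concern dominance by pure strategies. With mixed strategies a player may randomize between leaving a subgame and playing differently inside it, and the description (4) no longer applies. It would be interesting to know whether taking closures also restores the subgame perfect play for extensive-form rationalizability.

## References

[1] K. R. Apt and S. Simon (2021): Well-founded extensive games with perfect information. *Proc. TARK 2021*, arXiv:2106.11491.

[2] K. R. Apt and S. Simon (2023): Iterated elimination of weakly dominated strategies in well-founded games. *Proc. TARK 2023*, EPTCS 379, 16–30.

[3] P. Battigalli (1997): On rationalizability in extensive games. *Journal of Economic Theory* 74, 40–61.

[4] D. Berwanger (2007): Admissibility in infinite games. *Proc. STACS 2007*, LNCS 4393, 188–199.

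[5] E. Catonini (2020): On non-monotonic strategic reasoning. *Games and Economic Behavior* 120, 209–224.

[6] J. Chen and S. Micali (2013): The order independence of iterated dominance in extensive games. *Theoretical Economics* 8, 125–163.

[7] L. E. Dickson (1913): Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *American Journal of Mathematics* 35, 413–422.

[8] M. Dufwenberg and M. Stegeman (2002): Existence and uniqueness of maximal reductions under iterated strict dominance. *Econometrica* 70, 2007–2023.

[9] R. Gretlein (1983): Dominance elimination procedures on finite alternative games. *International Journal of Game Theory* 12, 107–113.

[10] M. A. Khan, A. P. Pedersen and M. B. Stinchcombe (2026): All games have equilibria. arXiv:2607.15452.

[11] X. Luo, X. Qian and C. Qu (2020): Iterated elimination procedures. *Economic Theory* 70, 437–465.

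[12] L. M. Marx and J. M. Swinkels (1997): Order independence for iterated weak dominance. *Games and Economic Behavior* 18, 219–245.

[13] H. Moulin (1979): Dominance solvable voting schemes. *Econometrica* 47, 1337–1351.

[14] D. G. Pearce (1984): Rationalizable strategic behavior and the problem of perfection. *Econometrica* 52, 1029–1050.

[15] P. J. Reny (1992): Backward induction, normal form perfection and explicable equilibria. *Econometrica* 60, 627–649.

[16] R. W. Rosenthal (1981): Games of perfect information, predatory pricing and the chain-store paradox. *Journal of Economic Theory* 25, 92–100.

[17] M. Shimoji and J. Watson (1998): Conditional dominance, rationalizability, and game forms. *Journal of Economic Theory* 83, 161–195.

[18] L. K. Simon and M. B. Stinchcombe (1995): Equilibrium refinement for infinite normal-form games. *Econometrica* 63, 1421–1443.

## Appendix

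**Proof of Lemma 9.** Consider the full closed run. By Lemma 3 the set $R_i^{\alpha+1}$ is closed, and by (1) it contains the strategies that are undominated in $R^\alpha$. Conversely, let $s\in R_i^{\alpha+1}$ and let $F_0$ be a finite set of nodes. We construct $s'\in R_i^\alpha$ that agrees with $s$ on $F_0$ and is beaten in $R^\alpha$ at no node.

Call a node $x$ *active* if $s$ allows it and $R^\alpha_{-i}[x]\ne\emptyset$. For an active node $u$ of player $i$ and $b\in B(s(u))$ write $H(u,b):=H^\alpha(s(u),b)$. Choose a node $x(u,b)\in\overline{H(u,b)}$ allowed by $s$. This node is active.

Let $F$ be the least set that contains

- the root and all active nodes on the paths from the root to the nodes of $F_0$,
- with each node $u$ of player $i$, the paths from $u$ to the nodes $x(u,b)$.

A child of a node $x$ enters $F$ only on account of $F_0$, or of a pair $(u,b)$ with $u$ on the path from the root to $x$. By Lemma 5 there are finitely many such pairs. So $F$ is finitely branching, and by König's lemma it is finite.

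Call an active node outside $F$ whose parent is in $F$ a *frontier* node. The subtrees of the frontier nodes are pairwise disjoint and avoid $F\cup F_0$. For each pair $(u,b)$ with $u\in F$ and $x(u,b)\notin H(u,b)$, choose a frontier child $y(u,b)$ of $x(u,b)$ whose subtree meets $H(u,b)$. There are infinitely many candidates, so we can choose different nodes for different pairs.

Obtain $s'$ from $s$ by substituting at each frontier node $y$ a member of $K_i^\alpha(y)$ that is beaten in $R^\alpha$ at no node. It exists by Theorem 8 and Lemma 4.

For $y=y(u,b)$ we choose it as follows. Take $z\in H(u,b)\cap T^y$, with a witness $t\in R^\alpha_{-i}[u]$, and apply Lemma 4 to a strategy in $S_i^y$ that allows $z$. Against $t^y$ the resulting strategy leads to a leaf at least as good for player $i$ as $z$. This leaf is also in $H(u,b)$.

Now consider a node $u$ of player $i$ allowed by $s'$.

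- If $u\in F$, then $s'$ allows a leaf of each set $H(u,b)$. By Lemma 5 it allows a leaf of $H^\alpha(s(u),r)$ for each rival $r$. So it is not beaten at $u$ and passes the earlier tests located there.
- If $u$ lies in the subtree of a frontier node, the same two conclusions hold by construction.
- Otherwise the path to $u$ leaves $F$ at a node $y$ with $R^\alpha_{-i}[y]=\emptyset$. Then $s'$ is not beaten at $u$. It agrees with $s$ on $T^y$, so it passes the tests located at $u$.

Hence $s'\in R_i^\alpha$, and by (1) it is undominated in $R^\alpha$. □
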